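\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\sB{{\mathsf B}}
\def\sD{{\mathsf D}}
\def\sI{{\mathsf I}}
\def\sS{{\mathsf S}}
\def\cP{{\mathcal P}}
\def\cZ{{\mathcal Z}}
\def\rE{{\mathbb E}}
\def\bp{{\bar p}}
\def\bc{{\bar c}}
\def\bg{{\bar g}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\allowdisplaybreaks

\title{The Price of the Horizon in Linear Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to compute approximate stationary equilibria of discounted linear mean-field games with $n$ state-action pairs and costs in $[0,1]$. Let $\beta$ be the discount factor, let $\theta$ bound the probability that a transition depends on the random partner, and put $H=1+\beta\theta/(1-\beta)$. Accuracy $\eps$ refers to the normalized cost and to the consistency condition in total variation. With no contraction, monotonicity or nondegeneracy assumption, we compute an $\eps$-equilibrium in time $\exp(O(H\log^2 n/\eps^2))$ times a polynomial in the input length. Its cost is at most $\eps$ above that of the best exact equilibrium. We then prove conditional lower bounds along regular parameter sequences with $H\geq2$, small $\eps$, and $H/\eps^2\leq n^{1/4}$. Under the Gap Exponential Time Hypothesis, the exponent for this task is optimal up to a constant factor. Under the Exponential Time Hypothesis for PPAD and the quasilinear PCP-for-PPAD conjecture, it is optimal up to polylogarithmic factors even if any $\eps$-equilibrium is accepted.
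\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the computation of equilibria in linear mean-field games. These are discrete-time models in the tradition of \cite{HMC06,LL07}, introduced by Saldi \cite{Sal23}. Each agent meets one random partner per period, so that its transition probability and its cost are linear in the population distribution. Saldi writes the stationary equilibrium problem as a generalized Nash equilibrium problem (GNEP) between two players, one choosing an occupation measure and the other a population distribution.

Two-player games with bilinear payoffs can be solved approximately in quasi-polynomial time \cite{LMM03}. We ask whether the two players of this GNEP are equally easy to handle. They differ from the players of a bimatrix game in that their constraints are coupled, and through these constraints an error in the population distribution acts on an agent in every period of its life. Our question is therefore: \emph{what does the horizon cost?} The answer is that it multiplies the exponent of the bimatrix running time by one number, the expected number $H$ of partners who influence an agent during its discounted lifetime.

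In the literature, the interior-point method of \cite{Sal23}, also used in \cite{AKS24}, requires a Jacobian to be invertible throughout its domain and has no running time bound. Other convergence results rest on contraction \cite{AKS20,AB26} or on monotonicity \cite{ABS26}. Yardim, Goldman and He \cite{YGH24} prove PPAD-completeness for stationary games with nonlinear Lipschitz data, and for finite-horizon games with linear rewards. These results do not determine how the running time depends on the horizon and the accuracy.

Much more is known for static games. Lipton, Markakis and Mehta \cite{LMM03} obtain the bound $n^{O(\log n/\eps^2)}$ by sampling from an exact equilibrium. Deligkas et al.\ \cite{DFMS18} extend sampling to systems of polynomial inequalities, with a sample size logarithmic in the number of inequalities. This gives no quasi-polynomial bound here, since consistency in total variation amounts to one inequality for each set of states. For constant $\eps$, nearly matching conditional lower bounds appear in \cite{BKW15,BPR16,Rub16}, following the birthday repetition method of \cite{AIM14}. Golowich \cite{Gol26} shows that the dependence on $\eps$ is nearly optimal too, assuming the Exponential Time Hypothesis (ETH) for PPAD and the PCP-for-PPAD conjecture. This is the closest earlier lower bound. We claim no novelty for static games. To our knowledge, what is new is the approximation scheme for general finite linear mean-field games, together with the factor $H$ in both the upper and the lower bounds.

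\subsection{Contributions}

Below, $n$ is the number of state-action pairs, costs lie in $[0,1]$, and $\eps$-equilibria are as in Definition~\ref{def:mfe}.

\begin{itemize}
\item[1.] Lemma~\ref{lem:entropy} is an entropy inequality for value functions. It turns a gap of size $\eps$ between the normalized values of two population distributions into a decrease of order $\eps^2/H$ in their relative entropy. Splitting the gap among $H$ meetings and treating each one separately would give only $\eps^2/H^2$.

\item[2.] Theorem~\ref{thm:upper} computes an $\eps$-equilibrium of every finite linear mean-field game in time $\exp(O(H\log^2n/\eps^2))$ times a polynomial in the input length. For a prescribed bilinear objective, the output is at most $\eps$ worse than any exact equilibrium. The relative entropy potential is standard in multiplicative weights \cite{AHK12}, and approximating an unknown distribution by a short sequence of updates is an idea used in \cite{HR10}. See \cite{BH13} for related entropy arguments that give quasi-polynomial algorithms.

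\item[3.] Lemma~\ref{lem:embed} shows that one additional bit of state lets a linear mean-field game magnify, by a factor of order $H$, the incentives of a static game in which only a fraction $1/H$ of the meetings matter.

\item[4.] Theorem~\ref{thm:lower} gives lower bounds along regular parameter sequences with $H\geq 2$, small $\eps$, and $H/\eps^2\leq n^{1/4}$. Under Gap-ETH, the exponent $H\log^2n/\eps^2$ is optimal up to a constant for selecting a nearly cheapest equilibrium. Under the two conjectures of \cite{BPR16}, it is optimal up to polylogarithmic factors for finding any $\eps$-equilibrium. Corollary~\ref{cor:np} shows that selection is NP-hard at constant accuracy when $\beta$ is part of the input.
\end{itemize}

\noindent\textbf{Notation.} For a finite set $\mathsf E$, $\cP(\mathsf E)$ is the set of probability vectors on $\mathsf E$, and $\langle\mu,f\rangle=\sum_e\mu(e)f(e)$. We write $\|\mu-\nu\|_{TV}=\sum_e(\mu(e)-\nu(e))_+$ and $D(\nu\|\mu)=\sum_e\nu(e)\log(\nu(e)/\mu(e))$. Logarithms are natural. Kernels act on functions to their right and on measures to their left. All algorithms are deterministic, and their inputs are explicit tables of rational numbers.

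\section{Preliminary Results}

This section contains two elementary tools, one for the algorithm and one for the lower bounds.

Let $\sX$ be finite, fix $\eta\in(0,1]$, and put $\psi(s):=\log(1+\eta s)$. The function $\psi$ is increasing and concave, and
\begin{equation}\label{eq:psi}
\eta s-\eta^2/2\leq\psi(s)\leq\eta s\qquad\text{for }s\in[0,1].
\end{equation}
For a strictly positive $\mu\in\cP(\sX)$ and $f:\sX\to[0,1]$, define the \emph{tilt} of $\mu$ by $f$ as
$$
\mu^f(z):=\mu(z)\,\frac{1+\eta f(z)}{1+\eta\langle\mu,f\rangle}.
$$

\begin{lemma}\label{lem:tilt}
For every $\nu\in\cP(\sX)$,
$$
D(\nu\|\mu)-D(\nu\|\mu^f)=\langle\nu,\psi\circ f\rangle-\psi(\langle\mu,f\rangle)\geq\eta\langle\nu-\mu,f\rangle-\eta^2/2 .
$$
\end{lemma}

\begin{proof}
The left side equals $\langle\nu,\log(\mu^f/\mu)\rangle$, which gives the identity. The inequality follows from (\ref{eq:psi}).
\end{proof}

The second tool is a constructive form of Kashin's representation \cite{Kas77,LV10}. We prove it because we need sign entries and a bound on the construction time.

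\begin{lemma}\label{lem:kashin}
There is an absolute integer constant $C$ such that, for every perfect square $G$, one can compute in time $2^{O(\sqrt G)}$ a matrix $Q\in\{-1,1\}^{CG\times G}$ with
$$
[-1,1]^G\subset\big\{G^{-1/2}Q^\top y:\ y\in[-1,1]^{CG}\big\}.
$$
\end{lemma}

\begin{proof}
We first work in dimension $d=\sqrt G$. Let $\mathcal N$ consist of the vectors $k/\|k\|_2$ with $k\in\mathbb Z^d$ and $0<\|k\|_1\leq21d$. Then $|\mathcal N|=2^{O(d)}$. Rounding $20\sqrt d\,r$ to an integer vector shows that every unit vector $r$ is within Euclidean distance $1/20$ of $\mathcal N$.

For a unit vector $r$ and a uniform $s\in\{-1,1\}^d$, put $Y=|\langle s,r\rangle|$. Since $\rE Y^2=1$ and $\rE Y^4\leq3$, H\"older's inequality gives $\rE Y\geq1/\sqrt3>1/2$. Hence
$$
\rE e^{Y-2}\leq2e^{-3/2}\leq e^{-1/32},\qquad
\rE e^{1/16-Y/4}\leq e^{1/16}\Big(1-\frac18+\frac1{32}\Big)\leq e^{-1/32}.
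$$
Given sign vectors $s_1,\ldots,s_j$, let $\Sigma_j(r)=\sum_{i\leq j}|\langle s_i,r\rangle|$ and
$$
\Phi_j=\sum_{r\in\mathcal N}\Big(e^{\Sigma_j(r)-2j}+e^{j/16-\Sigma_j(r)/4}\Big).
$$
Some choice of $s_{j+1}$ gives $\Phi_{j+1}\leq e^{-1/32}\Phi_j$. By trying all $2^d$ choices, with constant relative precision, we find one with $\Phi_{j+1}\leq e^{-1/64}\Phi_j$. Thus $\Phi_j<1$ for $j=C_0d$, where $C_0\geq10$ is an absolute integer. Then $j/4\leq\Sigma_j\leq2j$ on $\mathcal N$.

The maximum $\Sigma^*$ of the seminorm $\Sigma_j$ on the unit sphere satisfies $\Sigma^*\leq2j+\Sigma^*/20$, so $\Sigma^*\leq3j$. Its minimum there is at least $j/4-3j/20\geq d$. The matrix $Q_0$ with rows $s_i$ therefore satisfies
$$
\|Q_0r\|_1\geq d\|r\|_2\geq\sqrt d\,\|r\|_1\qquad\text{for all }r.
$$
Comparing support functions, the image of $[-1,1]^{C_0d}$ under $T_0=d^{-1/2}Q_0^\top$ contains $[-1,1]^d$.

Apply this to the columns of a matrix in $[-1,1]^{d\times d}$, and then to the rows of the result. This writes the matrix as $T_0yT_0^\top$ with $y\in[-1,1]^{C_0d\times C_0d}$. So $Q=Q_0\otimes Q_0$ and $C=C_0^2$ have the required property.
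\end{proof}

\section{Linear Mean-field Games and Their Contact Rate}

We use the model of \cite{Sal23} with a finite state space $\sX$ and a finite action space $\sA$. We assume $|\sX|\geq2$ and put $n=|\sX||\sA|$. An agent in state $x$ who takes action $a$ and meets a partner in state $z$ pays $\bc(x,a,z)\in[0,1]$ and moves according to $\bp(\,\cdot\,|x,a,z)$. The discount factor is $\beta\in(0,1)$.

We say that the game has \emph{contact rate} $\theta\in[0,1]$ if there are transition probabilities $p^0,p^1$ with
\begin{equation}\label{eq:contact}
\bp(\,\cdot\,|x,a,z)=(1-\theta)\,p^0(\,\cdot\,|x,a)+\theta\,p^1(\,\cdot\,|x,a,z).
\end{equation}
This holds exactly when $\sum_y\min_z\bp(y|x,a,z)\geq1-\theta$ for all $(x,a)$. For $\theta<1$ one can take $p^0(\,\cdot\,|x,a)$ proportional to $\min_z\bp(\,\cdot\,|x,a,z)$. Define
$$
H:=1+\frac{\beta\theta}{1-\beta}.
$$
To interpret $H$, stop the agent at a time equal to $t$ with probability $(1-\beta)\beta^t$, and charge only the cost of that period. On average $\beta\theta/(1-\beta)$ partners affect its motion before this time, and one more affects its cost.

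Every game has contact rate $1$, for which $H=1/(1-\beta)$. In the malware example of \cite{Sal23} the partner affects only the cost, so $\theta=0$ and $H=1$. If the partner affects the motion only by transmitting a disease, $\theta$ can be taken to be the transmission probability per meeting.

\subsection{Approximate Stationary Equilibria}

A subscript $\mu\in\cP(\sX)$ denotes averaging over the partner. Thus $c_\mu(x,a)=\sum_z\bc(x,a,z)\mu(z)$, and $p_\mu$, $p^1_\mu$ and $h_\mu$ are defined likewise, for any function $h$ of $(x,a,z)$. Let $\mathrm{MDP}_\mu$ be the Markov decision process with cost $c_\mu$, transition probability $p_\mu$ and initial distribution $\mu$. Its normalized discounted occupation measures form the polytope
$$
\cZ(\mu):=\big\{\zeta\in\cP(\sX\times\sA):\ \hat\zeta=(1-\beta)\mu+\beta\,\zeta p_\mu\big\},
$$
where $\hat\zeta$ is the state marginal \cite[Chapter 6]{HL96}. Every policy, stationary or not, has its occupation measure in $\cZ(\mu)$. Conversely, $\zeta\in\cZ(\mu)$ is the occupation measure of any stationary $\pi$ with $\zeta(x,a)=\hat\zeta(x)\pi(a|x)$. The \emph{normalized cost} of this policy, which is $1-\beta$ times its discounted cost, equals $\langle\zeta,c_\mu\rangle$.

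\begin{definition}\label{def:mfe}
Let $\pi$ be a stationary policy with occupation measure $\zeta\in\cZ(\mu)$. The pair $(\mu,\pi)$ is an \emph{$\eps$-mean-field equilibrium} ($\eps$-MFE) if
$$
\langle\zeta,c_\mu\rangle\leq\min_{\zeta'\in\cZ(\mu)}\langle\zeta',c_\mu\rangle+\eps
\qquad\text{and}\qquad
\|\zeta p_\mu-\mu\|_{TV}\leq\eps .
$$
\end{definition}

In the GNEP of \cite{Sal23}, this says that the first player is feasible and $\eps$-optimal, and that the constraint of the second player holds up to $\eps$. It does not say that the pair is close to an exact equilibrium. The definition of $\cZ(\mu)$ gives
\begin{equation}\label{eq:flow}
\mu-\hat\zeta=\beta(\mu-\zeta p_\mu),\qquad \hat\zeta-\zeta p_\mu=(1-\beta)(\mu-\zeta p_\mu).
\end{equation}
So for $\eps=0$ we have $\hat\zeta=\mu$, and we recover the stationary mean-field equilibrium (MFE). An MFE exists by Kakutani's theorem, applied to the map that sends $\mu$ to $\{\zeta p_\mu:\zeta\text{ optimal in }\cZ(\mu)\}$.

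Saldi suggests treating the cost of the second player as a design parameter. When $\bp>0$, however, each $\zeta$ leaves that player only one feasible probability vector. We therefore make selection part of the computational problem. An \emph{objective} is a function $\bg:\sX\times\sA\times\sX\to[0,1]$, and its value at $(\mu,\pi)$ is $\langle\zeta,g_\mu\rangle$. The main example is $\bg=\bc$.

\subsection{Relation to the $N$-agent Game}

In the $N$-agent game, the initial states are i.i.d.\ with law $\mu$, and partners are drawn independently from the current empirical distribution $e_t$. A deviating agent may use any stationary policy based on the whole state vector. The next lemma is a routine estimate in the style of \cite[Theorem 3.2]{YGH24}, and serves only to justify Definition~\ref{def:mfe}.

\begin{lemma}
Let $(\mu,\pi)$ be an $\eps$-MFE and $s=\eps+\sqrt{|\sX|/N}$. If all agents use $\pi$, no agent can lower its normalized cost by more than $\eps+2\sum_{t\geq0}\beta^t\min\{1,3s2^t\}$.
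\end{lemma}

\begin{proof}
Let $F(\nu)=\sum_{x,a}\nu(x)\pi(a|x)p_\nu(\,\cdot\,|x,a)$. This map is $2$-Lipschitz in total variation, and $\|F(\mu)-\mu\|_{TV}\leq2\eps$ by (\ref{eq:flow}). Let agent 1 use any policy. Given the states at time $t$, the next states are independent, and the mean of $e_{t+1}$ is within $1/N$ of $F(e_t)$. By the Cauchy--Schwarz inequality, the expected distance of $e_{t+1}$ from this mean is at most $\sqrt{|\sX|/N}$. So $d_t=\rE\|e_t-\mu\|_{TV}$ satisfies $d_0\leq s$ and $d_{t+1}\leq2d_t+2s$, and hence $d_t\leq3s2^t$.

For any $v:\sX\to[0,1]$, telescoping shows that the normalized cost of agent 1 equals
$$
\langle\mu,v\rangle+\sum_{t\geq0}\beta^t\,\rE\Big[\big((1-\beta)c_{e_t}+\beta p_{e_t}v\big)(x_1(t),a_1(t))-v(x_1(t))\Big].
$$
Replacing $e_t$ by $\mu$ changes the $t$-th expectation by at most $d_t$. For a deviation, take $v$ to be the optimal normalized value function of $\mathrm{MDP}_\mu$. For $\pi$, take its own normalized value function. The two Bellman equations give the claim.
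\end{proof}

For fixed $\beta$, the bound tends to zero with $s$, uniformly over games.

\section{Computing Approximate Equilibria}\label{sec:upper}

For a given $\mu$, a linear program decides whether some policy completes $\mu$ to an approximate equilibrium. When none does, we use the dual solution to list a few tilts of $\mu$, one of which is closer to an exact equilibrium in relative entropy.

\subsection{An Entropy Inequality for Value Functions}

Let $h:\sX\times\sA\times\sX\to[0,1]$, and let $\sB\subset\sX\times\sA$ contain at least one action for each state. Define
$$
V_{h,\sB}(\nu):=\max\big\{\langle\zeta,h_\nu\rangle:\ \zeta\in\cZ(\nu),\ \zeta(\sB)=1\big\}.
$$
Fix a strictly positive $\mu$. Then $V_{h,\sB}(\mu)=\langle\mu,v\rangle$, where $v:\sX\to[0,1]$ solves
\begin{equation}\label{eq:bellman}
v(x)=\max_{a:(x,a)\in\sB}\big[(1-\beta)h_\mu(x,a)+\beta\,p_\mu v(x,a)\big].
\end{equation}
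Put $\omega:=1-\beta+\beta\theta=(1-\beta)H$ and
$$
q(x,a,z):=\frac{(1-\beta)h(x,a,z)+\beta\theta\,p^1v(x,a,z)}{\omega}\in[0,1].
$$
We associate with $(\mu,h,\sB)$ the following family of at most $n+1$ functions on $\sX$:
$$
\mathcal F(\mu,h,\sB):=\{v\}\cup\{q(x,a,\cdot):(x,a)\in\sB\}.
$$
This family does not depend on the distribution $\nu$ in the next lemma.

\begin{lemma}\label{lem:entropy}
If $V_{h,\sB}(\nu)-V_{h,\sB}(\mu)\geq\eta$, then some $f\in\mathcal F(\mu,h,\sB)$ satisfies
$$
D(\nu\|\mu^f)\leq D(\nu\|\mu)-\frac{\eta^2}{4H}.
$$
\end{lemma}

\begin{proof}
Write $\Gamma(f)=D(\nu\|\mu)-D(\nu\|\mu^f)$ and $\varphi=\psi\circ v$. Fix $(x,a)\in\sB$. By concavity of $\psi$,
\begin{equation}\label{eq:j1}
\omega\,\langle\nu,\psi\circ q(x,a,\cdot)\rangle\geq(1-\beta)(\psi\circ h)_\nu(x,a)+\beta\theta\,p^1_\nu\varphi(x,a).
\end{equation}
By (\ref{eq:contact}) and (\ref{eq:bellman}), $v(x)\geq\omega q_\mu(x,a)+\beta(1-\theta)p^0v(x,a)$. The two weights sum to one, and $\psi$ is increasing and concave. Hence
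\begin{equation}\label{eq:j2}
\varphi(x)\geq\omega\,\psi(q_\mu(x,a))+\beta(1-\theta)\,p^0\varphi(x,a).
\end{equation}
Combining (\ref{eq:j1}) and (\ref{eq:j2}) with the identity in Lemma~\ref{lem:tilt} gives
\begin{equation}\label{eq:j3}
\omega\,\Gamma(q(x,a,\cdot))\geq(1-\beta)(\psi\circ h)_\nu(x,a)+\beta\,p_\nu\varphi(x,a)-\varphi(x).
\end{equation}

Let $\zeta\in\cZ(\nu)$ attain $V_{h,\sB}(\nu)$, and integrate (\ref{eq:j3}) against $\zeta$. The last two terms contribute
$$
\langle\beta\zeta p_\nu-\hat\zeta,\varphi\rangle=-(1-\beta)\langle\nu,\varphi\rangle.
$$
Now divide by $1-\beta$ and add $\Gamma(v)=\langle\nu,\varphi\rangle-\psi(V_{h,\sB}(\mu))$. We obtain
\begin{align*}
\Gamma(v)+H\sum_{x,a}\zeta(x,a)\,\Gamma(q(x,a,\cdot))
&\geq\langle\zeta,(\psi\circ h)_\nu\rangle-\psi(V_{h,\sB}(\mu))\\
&\geq\eta\big(V_{h,\sB}(\nu)-V_{h,\sB}(\mu)\big)-\eta^2/2\quad\text{(by (\ref{eq:psi}))}\\
&\geq\eta^2/2 .
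\end{align*}
The weights on the left sum to $1+H\leq2H$, so one of the gains is at least $\eta^2/(4H)$.
\end{proof}

The second-order loss $\eta^2/2$ is paid once for the whole trajectory, and not once per meeting. This is why $H$ appears to the first power.

\subsection{The Algorithm}

Fix an objective $\bg$ and $\eps\in(0,1)$, and set $\eta=\eps/6$. For a strictly positive $\mu$, let $\sB_\mu$ be the graph of a deterministic optimal policy of $\mathrm{MDP}_\mu$. Then $V_{\bc,\sB_\mu}(\mu)$ is the optimal normalized cost. Given a target $\tau\geq0$, consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize } e\ \text{ over }&\zeta\in\cZ(\mu),\ s\in[0,\infty)^{\sX},\ e\in\mathbb R\\
\text{subject to }\ &\langle\zeta,c_\mu\rangle-V_{\bc,\sB_\mu}(\mu)\leq e,\qquad \textstyle\sum_ys(y)\leq e,\\
&\langle\zeta,g_\mu\rangle-\tau\leq e,\qquad \zeta p_\mu-\mu\leq s .
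\end{aligned}
\end{equation}
Denote its value by $e(\mu,\tau)$. In a basic optimal dual solution, let $\lambda_1,\lambda_2,\lambda_3\geq0$ and $u\in[0,\infty)^{\sX}$ be the multipliers of the four displayed constraints, in order. Dual feasibility gives $\lambda_1+\lambda_2+\lambda_3=1$ and $u\leq\lambda_2$. Therefore
$$
h:=\lambda_1\bc+\bp u+\lambda_3\bg
$$
takes values in $[0,1]$. The \emph{children} of $\mu$ are the at most $2n+3$ tilts $\mu^f$ with
$$
f\in\mathcal F(\mu,1-h,\sX\times\sA)\cup\mathcal F(\mu,\bc,\sB_\mu)\cup\{u\}.
$$

\begin{lemma}\label{lem:child}
Let $(\mu^*,\pi^*)$ be an MFE whose objective value is at most $\tau$. If $e(\mu,\tau)>\eps/2$, then some child $\mu'$ of $\mu$ satisfies
$$
D(\mu^*\|\mu')\leq D(\mu^*\|\mu)-\frac{\eps^2}{144H}.
$$
\end{lemma}

\begin{proof}
Keep $h$, $\sB_\mu$ and the multipliers fixed. Put $V_1=V_{1-h,\sX\times\sA}$ and $V_2=V_{\bc,\sB_\mu}$, and define
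\begin{align*}
\Psi(\nu)&:=\min_{\zeta\in\cZ(\nu)}\Big\{\lambda_1\big(\langle\zeta,c_\nu\rangle-V_2(\nu)\big)+\langle\zeta p_\nu-\nu,u\rangle+\lambda_3\big(\langle\zeta,g_\nu\rangle-\tau\big)\Big\}\\
&=1-V_1(\nu)-\lambda_1V_2(\nu)-\langle\nu,u\rangle-\lambda_3\tau .
\end{align*}
Strong duality gives $\Psi(\mu)=e(\mu,\tau)>3\eta$.

At $\nu=\mu^*$, insert the occupation measure of $\pi^*$. The first term is nonpositive, because $V_2(\mu^*)$ is the cost of some policy in $\mathrm{MDP}_{\mu^*}$. The second term vanishes, and the third is nonpositive. Thus $\Psi(\mu^*)\leq0$, and
$$
\big(V_1(\mu^*)-V_1(\mu)\big)+\lambda_1\big(V_2(\mu^*)-V_2(\mu)\big)+\langle\mu^*-\mu,u\rangle>3\eta .
$$
One of the three terms exceeds $\eta$. If it is the first or the second, apply Lemma~\ref{lem:entropy}, using $\lambda_1\leq1$. If it is the third, apply Lemma~\ref{lem:tilt} with $f=u$. In each case the decrease is at least $\eta^2/(4H)=\eps^2/(144H)$.
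\end{proof}

\noindent\textbf{Algorithm 1.} Let $d=\lceil144H\eps^{-2}\log|\sX|\rceil$. For $\tau=0,\eps/2,\eps,\ldots$, do the following.
\begin{itemize}
\item[(1)] Starting from the uniform distribution on $\sX$, explore the tree of children down to depth $d$. Solve (\ref{eq:lp}) at every node.
\item[(2)] At the first node $\mu$ with $e(\mu,\tau)\leq\eps/2$, stop. Return $\mu$ and the stationary policy of an optimal $\zeta$ in (\ref{eq:lp}).
\end{itemize}

\begin{theorem}\label{thm:upper}
For every finite linear mean-field game with costs in $[0,1]$ and contact rate $\theta$, every objective $\bg$, and every $\eps\in(0,1)$, Algorithm 1 returns an $\eps$-MFE. Its objective value exceeds that of any MFE by at most $\eps$. If $L$ is the input length, including $\beta$, $\theta$ and $\eps$, the number of bit operations is at most
$$
L^{O(1)}\exp\Big(O\Big(\frac{H\,\log|\sX|\,\log n}{\eps^2}\Big)\Big),
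$$
with absolute implied constants.
\end{theorem}

\begin{proof}
Fix an MFE $(\mu^*,\pi^*)$ with objective value $g^*$, and let $\tau^*$ be the first target that is at least $g^*$. Suppose the algorithm reaches round $\tau^*$ and does not stop in it. By Lemma~\ref{lem:child}, we can then follow $d+1$ successive children, lowering $D(\mu^*\|\,\cdot\,)$ by at least $\eps^2/(144H)$ each time. This is impossible, because the relative entropy starts at no more than $\log|\sX|$ and is nonnegative.

So the algorithm stops at some $\tau\leq\tau^*\leq g^*+\eps/2$. The constraints of (\ref{eq:lp}) show that the output is an $\eps$-MFE with objective value at most $\tau+\eps/2\leq g^*+\eps$.

There are $O(1/\eps)$ rounds, each with at most $(2n+3)^{d+1}$ nodes. At a node we solve a bounded number of linear programs of dimension $O(n)$, including those for the Bellman equations, and then form the tilts. Suppose the entries of $\mu$ have at most $\ell\geq L$ bits. By Cramer's rule, the basic solutions and the children have entries with at most $n^{O(1)}\ell$ bits. Hence all numbers in the tree have at most $n^{O(d)}L$ bits. Since linear programming takes polynomial time, the total is $L^{O(1)}n^{O(d)}$.
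\end{proof}

In particular, for fixed $\eps$ the running time is quasi-polynomial whenever $\theta=O(1-\beta)$, however close $\beta$ is to one.

\section{Optimality of the Exponent}\label{sec:lower}

We now encode a polymatrix game with about $H\log^2n/\eps^2$ players in a linear mean-field game with $n$ state-action pairs. The encoding passes through a static game in which meetings rarely matter.

\subsection{Assumptions}

A \emph{binary game} with $K$ players and degree $\Delta\geq1$ is a family of affine functions
$$
\ell_v(\xi)=\ell_v^0+\sum_{v'}\ell_{vv'}\xi_{v'},\qquad \xi\in[-1,1]^K,\quad v=1,\ldots,K,
$$
such that $|\ell^0_v|+\sum_{v'}|\ell_{vv'}|\leq1$ and the matrix $(\ell_{vv'})$ has at most $\Delta$ nonzero entries in each row and column. Player $v$ chooses a random sign with mean $\xi_v$ and pays $\xi_v\ell_v(\xi)$. The total regret is
$$
R(\xi):=\sum_v\big(\xi_v\ell_v(\xi)+|\ell_v(\xi)|\big).
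$$
After scaling, the regrets of a bounded-degree polymatrix game with two actions per player have this form. We may take the input length to be polynomial in $K$, since rounding the coefficients changes $R$ by an arbitrarily small multiple of $K$.

Each of our time lower bounds uses one of the following assumptions.
\begin{itemize}
\item[(a)] There are constants $\Delta,\delta,k>0$ such that no algorithm finds $\xi$ with $R(\xi)\leq\delta K$ in all binary games of degree $\Delta$ in time $O(2^{K/(\log K)^k})$.
\item[(b)] There are constants $\Delta,\delta,c_0>0$ such that no algorithm estimates the independence number of all $K$-vertex graphs of maximum degree at most $\Delta$, within $\delta K$, in time $O(2^{c_0K})$.
\end{itemize}

By \cite[Theorem 2]{BPR16}, ETH for PPAD and the quasilinear PCP-for-PPAD conjecture imply the following. For some $\eps',\delta'>0$, in degree-three polymatrix games with $K$ players and two actions each, it takes time $2^{\tilde\Omega(K)}$ to find a profile in which at most $\delta'K$ players can gain more than $\eps'$. Markov's inequality then gives (a). A proof of the quasilinear PCP-for-PPAD conjecture is announced in \cite{OAI26}; granting it, (a) needs only ETH for PPAD.

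Assumption (b) follows from Gap-ETH \cite{Din16,MR17}. That hypothesis asserts that distinguishing satisfiable 3-CNF formulas with linearly many clauses from those in which every assignment violates a fixed fraction of the clauses takes exponential time. The linear-size reductions of \cite{PY91} carry this gap to independent sets in bounded-degree graphs.

\subsection{Sparse Static Games as Linear Mean-field Games}

A \emph{static game} consists of a finite set $\sI$ of types, an action set $\sA$, and a cost $W:\sS\times\sS\to[-1,1]$, where $\sS=\sI\times\sA$. We extend $W$ bilinearly to measures. A \emph{strategy} is a distribution $\sigma\in\cP(\sS)$ whose type marginal is uniform. Its regret is
$$
\Reg(\sigma):=\max_{\sigma'\text{ a strategy}}W(\sigma-\sigma',\sigma).
$$
We call the game \emph{$\gamma$-sparse} if
$$
\frac1{|\sI|}\sum_{i\in\sI}\max_{a,a'}\big|W((i,a),(j,a'))\big|\leq\gamma\qquad\text{for every }j\in\sI .
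$$
In that case $|W(\sigma,s)|\leq\gamma$ for every strategy $\sigma$ and every $s\in\sS$.

\begin{lemma}\label{lem:embed}
Let $\beta,\theta$ be such that $H\geq2$, and let $\kappa\in(0,1]$. Given a $(\kappa/H)$-sparse static game and a function $r:\sS\to[0,1]$, one can construct in polynomial time a linear mean-field game with $2|\sI|^2|\sA|$ states, action set $\sA$, discount factor $\beta$ and contact rate $\theta$, with the following properties.
\begin{itemize}
\item[(i)] From any $\eps$-MFE one can compute in polynomial time a strategy $\sigma$ with $\Reg(\sigma)\leq144\eps/H$. The normalized cost of the $\eps$-MFE is at least $\frac14+\frac12\langle\sigma,r\rangle-\frac\kappa4-4\eps$.
\item[(ii)] If $\Reg(\sigma)=0$, then some MFE has normalized cost at most $\frac14+\frac12\langle\sigma,r\rangle+\frac\kappa4$.
\end{itemize}
\end{lemma}

\begin{proof}
In Steps 1--3 we take $\theta=1$, so that $\rho:=1/H=1-\beta\leq1/2$. Step 4 treats general $\theta$.

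\paragraph{Step 1: The game.}
Choose $\chi:\sI\times\sI\to[0,1]$ with
$$
\chi(i,j)\geq\max_{a,a'}|W((i,a),(j,a'))|,\qquad\frac1{|\sI|}\sum_i\chi(i,j)=\rho\quad\text{for every }j .
$$
For each $j$, a suitable convex combination of the displayed maximum and the constant $1$ will do.

A state is a triple $(k,s,f)\in\sI\times\sS\times\{0,1\}$. We call $k$ the next type, $s=(i,a_0)$ the displayed pair, and $f$ the flag. Suppose the agent takes action $a$ and its partner displays $s'=(j,a')$. The agent pays $(f+r(s'))/2$ and moves to $(k^+,(k,a),f^+)$. Here $k^+$ is uniform and independent of everything else, and $f^+$ equals one with probability
$$
(1-\chi(i,j))f+\frac{\chi(i,j)+W(s,s')}2\in[0,1].
$$

Fix $\mu$, and let $\nu$ be its marginal on the displayed pair. Under any policy in $\mathrm{MDP}_\mu$, let $\sigma_t$ be the law of $s(t)$ and let $F_t=\rE f(t)$. For $t\geq2$, the displayed type is $k(t-1)$, which is uniform and independent of $(s(t-1),f(t-1),z(t-1))$. The flag $f(t)$ is generated from this last triple and fresh noise. So $\sigma_t$ is a strategy, and the displayed type is independent of $f(t)$. By the choice of $\chi$,
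\begin{equation}\label{eq:flag}
F_{t+1}=\beta F_t+\frac{\rho+W(\sigma_t,\nu)}2,\qquad t\geq2 .
\end{equation}

\paragraph{Step 2: Approximate equilibria.}
Let $(\mu,\pi)$ be an $\eps$-MFE with occupation measure $\zeta$. Let $P$ be the state transition matrix of $\pi$ in $\mathrm{MDP}_\mu$, so that $\zeta p_\mu=\hat\zeta P$. By (\ref{eq:flow}),
\begin{equation}\label{eq:slow}
\|\hat\zeta P^t-\hat\zeta P^{t+1}\|_{TV}\leq\rho\eps\quad(t\geq0),\qquad\|\mu-\hat\zeta P^2\|_{TV}\leq2\eps .
\end{equation}
Let $\sigma$ be the marginal of $\hat\zeta P^2$ on the displayed pair. Then $\sigma=\rho\sum_{t\geq2}\beta^{t-2}\sigma_t$ is a strategy, and $\|\sigma-\nu\|_{TV}\leq2\eps$.

Fix a strategy $\sigma'$. Consider the policy that follows $\pi$ at time $0$ and afterwards draws its action from $\sigma'(\,\cdot\,|k(t))$. It leaves $F_0,F_1,F_2$ unchanged, and it replaces $\sigma_t$ by $\sigma'$ for all $t\geq2$. By (\ref{eq:flag}), it lowers the normalized cost by
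$$
\frac\rho2\sum_{t\geq2}\frac{\beta^{t+1}}{1-\beta^2}\,\frac{W(\sigma_t-\sigma',\nu)}2=\frac{\beta^3}{4\rho(1+\beta)}\,W(\sigma-\sigma',\nu).
$$
This is at most $\eps$. Since $\beta\geq1/2$, we get $W(\sigma-\sigma',\nu)\leq64\rho\eps$. The function $W(\sigma-\sigma',\cdot)$ takes values in $[-2\rho,2\rho]$, so replacing $\nu$ by $\sigma$ adds at most $8\rho\eps$. Hence
\begin{equation}\label{eq:reg}
\Reg(\sigma)\leq72\rho\eps .
\end{equation}

Let $\bar F$ be the mean of the flag under $\hat\zeta P^2$. By (\ref{eq:flag}), its mean under $\hat\zeta P^3$ is $\beta\bar F+(\rho+W(\sigma,\nu))/2$. These two means differ by at most $\rho\eps$, and $|W(\sigma,\nu)|\leq\kappa\rho$. Therefore $|\bar F-1/2|\leq\eps+\kappa/2$. By (\ref{eq:slow}), the mean of the flag under $\hat\zeta$ is within $\eps$ of $\bar F$, and $|\langle\nu-\sigma,r\rangle|\leq2\eps$. Thus
\begin{equation}\label{eq:cost}
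\langle\zeta,c_\mu\rangle\geq\tfrac14+\tfrac12\langle\sigma,r\rangle-\tfrac\kappa4-2\eps .
\end{equation}

\paragraph{Step 3: Exact equilibria.}
Suppose $\Reg(\sigma)=0$, and put $F=\frac12+W(\sigma,\sigma)/(2\rho)$. Then $|F-\frac12|\leq\kappa/2$. Let $\mu$ be the product of the uniform law on $\sI$, the law $\sigma$, and the Bernoulli law with mean $F$. Let $\pi$ draw the action from $\sigma(\,\cdot\,|k)$.

Because $\mu$ is a product, the independence used in (\ref{eq:flag}) now holds for all $t\geq0$, under any policy, with $\nu=\sigma$. Every $\sigma_t$ is a strategy, so $W(\sigma_t,\sigma)\geq W(\sigma,\sigma)$. By induction $F_t\geq F$ for all $t$, with equality under $\pi$. Hence $\pi$ is optimal.

Under $\pi$, the three coordinates of the next state are independent and have the same laws as before. So $(\mu,\pi)$ is an MFE. Its normalized cost is $(F+\langle\sigma,r\rangle)/2$, which proves (ii).

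\paragraph{Step 4: General contact rate.}
Carry out Steps 1--3 with the discount factor $\beta'=1-1/H=\beta\theta/(1-\beta+\beta\theta)$, and call the resulting kernel $\bp'$. Define $\bp=(1-\theta)\delta_x+\theta\bp'$ and keep the same cost. Rearranging the flow constraint shows that $(\bp,\beta)$ and $(\bp',\beta')$ define the same polytopes $\cZ(\mu)$. By (\ref{eq:flow}),
$$
\beta(\mu-\zeta p_\mu)=\mu-\hat\zeta=\beta'(\mu-\zeta p'_\mu).
$$
So the two games have the same MFEs and the same normalized costs. Since $\beta'\geq1/2$, an $\eps$-MFE for $(\bp,\beta)$ is a $2\eps$-MFE for $(\bp',\beta')$. Now (\ref{eq:reg}) and (\ref{eq:cost}), with $2\eps$ in place of $\eps$, give (i).
\end{proof}

\subsection{Binary Games as Sparse Static Games}

In the next lemma each type controls up to $b$ variables, as in birthday repetition \cite{AIM14,BPR16}. In addition, Lemma~\ref{lem:kashin} replaces each interaction by order $G$ interactions of strength $G^{-1/2}$. The parameter $M$ will be matched with the horizon.

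\begin{lemma}\label{lem:static}
Fix $\Delta$ and rational $\delta,\kappa\in(0,1]$, and put $C_1=C+1+(\Delta+1)^2$. There are an integer $m\geq2$ and a constant $c_1>0$ with the following property. Let $M,G,b$ be positive integers with $G$ a perfect square, and let $K=MGb^2$. From a binary game with $K$ players and degree $\Delta$ one can construct, in time $2^{O(\sqrt G+b)}K^{O(1)}$, a $(\kappa/M)$-sparse static game with $|\sI|=C_1K/b$ and $|\sA|=m^b$, a function $r:\sS\to[0,1]$, and a linear map $\sigma\mapsto\xi(\sigma)\in[-1,1]^K$ on strategies, such that:
\begin{itemize}
\item[(i)] if $\Reg(\sigma)\leq c_1/(M\sqrt G)$, then $R(\xi(\sigma))\leq\delta K$;
\item[(ii)] every $\xi^*\in\{-1,1\}^K$ with $R(\xi^*)=0$ equals $\xi(\sigma)$ for some $\sigma$ with $\Reg(\sigma)=0$;
\item[(iii)] $\langle\sigma,r\rangle=1-\frac1{2C_1K}\sum_v(1+\xi_v(\sigma))$ for every strategy $\sigma$.
\end{itemize}
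\end{lemma}

\begin{proof}
Let $\alpha\leq\delta/(9\Delta)$ be the reciprocal of an integer, and let $\sD=[-2,2]\cap\alpha\mathbb Z$. Put $m=2|\sD|$ and $\sA=(\{-1,1\}\times\sD)^b$.

\paragraph{Step 1: Types.}
Split the $K$ players into \emph{groups} of size $G$, and split the groups into \emph{batches} of $b$ groups. Let $T:\mathbb R^{CK}\to\mathbb R^K$ be block diagonal, with one copy of $G^{-1/2}Q^\top$ from Lemma~\ref{lem:kashin} for each group. A coordinate of $y\in\mathbb R^{CK}$ is thus indexed by a group and a row of $Q$. We have
\begin{equation}\label{eq:onto}
[-1,1]^K\subset T\big([-1,1]^{CK}\big).
\end{equation}
For each batch and each row of $Q$, create a \emph{code type}. It chooses signs for the $b$ coordinates of $y$ that belong to this row and to the groups of this batch. There are $CK/b$ code types.

Say that player $v$ \emph{reads} a batch if the batch contains $v$ or some $v'$ with $\ell_{vv'}\neq0$. Each player reads at most $\Delta+1$ batches, and each batch is read by at most $(\Delta+1)Gb$ players.

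We distribute the players among $(1+(\Delta+1)^2)K/b$ \emph{blocks} of size at most $b$, some possibly empty, so that no two players in a block read a common batch. A greedy assignment achieves this. When a player is placed, fewer than $K/b$ blocks are full, and at most $(\Delta+1)^2Gb\leq(\Delta+1)^2K/b$ blocks contain a conflicting player.

Each block is also a type. It chooses $(\xi_v,w_v)\in\{-1,1\}\times\sD$ for each of its players. Unused components of an action are ignored. Altogether $|\sI|=C_1K/b=C_1MGb$.

Let $\xi_v(\sigma)$ be the mean of $\xi_v$ under $\sigma$, conditional on the type being the block of $v$. For a block, let $r$ be $1$ minus $1/b$ times the number of its players with $\xi_v=1$. For a code type, let $r=1$. This gives (iii).

\paragraph{Step 2: Costs.}
Given one action for every type, a block $B$ pays
$$
\sum_{v\in B}\Big(\xi_v\,\ell_v(Ty)+w_v^2-2w_v(Ty)_v\Big).
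$$
A code type pays the sum of $y_e\,(T^\top(w-\xi))_e$ over its coordinates $e$.

These costs are sums of pair terms, each involving one block and one code type, together with the term $\sum_{v\in B}(\xi_v\ell^0_v+w_v^2)$ of each block. This last term is at most $5b$ in absolute value. Let $U((i,a),(j,a'))$ be the pair term that $i$ pays because of $j$, plus $1/|\sI|$ times the last term when $i$ is a block. Summing $U$ over all $j\in\sI$ gives the cost of $i$.

A block and a code type have a nonzero pair term only if some player of the block reads the batch of the code type. There is at most one such player, so each pair term is at most $5/\sqrt G$ in absolute value. Each type has pair terms with at most $C(\Delta+1)Gb$ types. Since $b/|\sI|\leq1/\sqrt G$, we obtain
$$
|U|\leq\frac{10}{\sqrt G},\qquad\sum_i\max_{a,a'}|U((i,a),(j,a'))|\leq10C(\Delta+1)\sqrt G\,b .
$$
Put $\kappa'=\kappa/(10C(\Delta+1))$ and $W=\kappa'\sqrt G\,U$. Then $|W|\leq1$, and the game is $\gamma$-sparse with $\gamma=\kappa Gb/|\sI|\leq\kappa/M$.

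\paragraph{Step 3: Regrets.}
Fix a strategy $\sigma$. Let $\bar\xi=\xi(\sigma)$, $\bar w$ and $\bar y$ be the means of the variables, each conditional on the type that chooses it. Put $u=T\bar y$. The action set is a product, and the cost of a type is separable in its own variables. So the sum of the regrets of all types is $R_1+R_2+R_3$, where
\begin{align*}
R_1&=\sum_v\big(\bar\xi_v\ell_v(u)+|\ell_v(u)|\big),\\
R_2&=\sum_v\Big(\rE(w_v-u_v)^2-\min_{w'\in\sD}(w'-u_v)^2\Big),\\
R_3&=\langle u,\bar w-\bar\xi\rangle-\min_{y'\in[-1,1]^{CK}}\langle Ty',\bar w-\bar\xi\rangle .
\end{align*}
All three are nonnegative. Since $|\sI|^2=C_1^2KMG$,
\begin{equation}\label{eq:scale}
\Reg(\sigma)=\frac{\kappa'\sqrt G}{|\sI|^2}(R_1+R_2+R_3)=\frac{\kappa'}{C_1^2M\sqrt G}\cdot\frac{R_1+R_2+R_3}K .
\end{equation}

To prove (ii), let the blocks choose $\xi=w=\xi^*$. Let the code types choose random signs with $T\bar y=\xi^*$, which is possible by (\ref{eq:onto}). Then $R_1=R_2=R_3=0$.

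\paragraph{Step 4: Decoding.}
Put $c_1=\kappa'\alpha^2/C_1^2$. Under the hypothesis of (i), (\ref{eq:scale}) gives $R_1+R_2+R_3\leq\alpha^2K$. Let $\tilde u_v$ be the point of $[-2,2]$ nearest to $u_v$, and put
$$
e_v=|u_v-\tilde u_v|,\qquad d_v=|\bar w_v-\tilde u_v|.
$$
For $w'\in[-2,2]$ we have $(w'-u_v)^2=(w'-\tilde u_v)^2+2e_v|w'-\tilde u_v|+e_v^2$. The minimum of this over $\sD$ is at most $e_v^2+\alpha^2$, because $\pm2\in\sD$. By Jensen's inequality,
\begin{equation}\label{eq:R2}
\sum_v(d_v^2+2d_ve_v)\leq R_2+\alpha^2K .
\end{equation}

If $e_v>0$, then $\tilde u_v-\bar\xi_v$ has the sign of $u_v-\tilde u_v$ and has absolute value at least one. Expanding both factors around $\tilde u_v$ therefore gives
$$
(u_v-\bar\xi_v)(\bar w_v-\bar\xi_v)\geq e_v-d_ve_v+\tfrac12(\tilde u_v-\bar\xi_v)^2-\tfrac12d_v^2 .
$$
By (\ref{eq:onto}), $R_3\geq\langle u-\bar\xi,\bar w-\bar\xi\rangle$. Summing over $v$ and using (\ref{eq:R2}), we get
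$$
\sum_v\Big(e_v+\tfrac12(\tilde u_v-\bar\xi_v)^2\Big)\leq R_3+\tfrac12(R_2+\alpha^2K)\leq2\alpha^2K .
$$
The Cauchy--Schwarz inequality now gives $\|u-\bar\xi\|_1\leq2\alpha^2K+2\alpha K\leq4\alpha K$. Each column of $(\ell_{vv'})$ has absolute sum at most $\Delta$. Hence
$$
R(\bar\xi)\leq R_1+2\Delta\|u-\bar\xi\|_1\leq9\Delta\alpha K\leq\delta K .\qedhere
$$
\end{proof}

\subsection{Lower Bounds}

Call an $\eps$-MFE \emph{nearly cheapest} if its normalized cost exceeds that of any MFE by at most $\eps$. Algorithm 1 with $\bg=\bc$ returns such a pair. We first combine the two constructions.

\begin{lemma}\label{lem:reduction}
Fix $\Delta$ and a rational $\delta\in(0,1]$. There are an integer $m\geq2$ and a rational $\eps_0>0$ with the following property. Let $\beta,\theta$ satisfy $H\geq2$, let $0<\eps\leq\eps_0$, let $b$ be a positive integer, and put
$$
K=\lceil H\rceil\,\lfloor\eps_0/\eps\rfloor^2\,b^2 .
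$$
From a binary game with $K$ players and degree $\Delta$ one can construct a linear mean-field game with discount factor $\beta$, contact rate $\theta$, $m^b$ actions, and at most $2(C_1Km^b)^2$ state-action pairs. The construction takes time $2^{O(\eps_0/\eps+b)}$ times a polynomial in the input length.

From any $\eps$-MFE of this game one can compute in polynomial time a vector $\xi\in[-1,1]^K$ with $R(\xi)\leq\delta K$. If the $\eps$-MFE is nearly cheapest, then also
$$
\sum_v\xi_v\geq\sum_v\xi_v^*-\delta K\qquad\text{for every }\xi^*\in\{-1,1\}^K\text{ with }R(\xi^*)=0 .
$$
\end{lemma}

\begin{proof}
Take $\kappa=\delta/(4C_1)$, let $m$ and $c_1$ be given by Lemma~\ref{lem:static}, and put $\eps_0=\min\{c_1/288,\delta/(40C_1)\}$. Apply Lemma~\ref{lem:static} with $M=\lceil H\rceil$ and $G=\lfloor\eps_0/\eps\rfloor^2$. The resulting game is $(\kappa/H)$-sparse, so Lemma~\ref{lem:embed} applies. An $\eps$-MFE then yields a strategy $\sigma$ with
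$$
\Reg(\sigma)\leq\frac{144\eps}H\leq\frac{288\eps_0}{M\sqrt G}\leq\frac{c_1}{M\sqrt G}.
$$
So $\xi=\xi(\sigma)$ satisfies $R(\xi)\leq\delta K$.

Given $\xi^*$, take $\sigma^*$ from Lemma~\ref{lem:static}(ii). If the $\eps$-MFE is nearly cheapest, the two cost bounds of Lemma~\ref{lem:embed} give $\langle\sigma-\sigma^*,r\rangle\leq\kappa+10\eps$. By Lemma~\ref{lem:static}(iii), $\sum_v(\xi^*_v-\xi_v)\leq2C_1K(\kappa+10\eps)\leq\delta K$.
\end{proof}

To treat all the parameters together, we let them depend on $n$. For a sequence $(\beta_n,\theta_n,\eps_n)$, put
$$
H_n=1+\frac{\beta_n\theta_n}{1-\beta_n},\qquad\Lambda_n=\frac{H_n\log^2n}{\eps_n^2}.
$$
We call the sequence \emph{regular} if its terms are rational, can be computed in time $n^{O(1)}$, and satisfy $\Lambda_{n+1}\leq2\Lambda_n$ for large $n$. An \emph{instance of order $n$} consists of $n$ and a game with at most $n$ state-action pairs, discount factor $\beta_n$ and contact rate $\theta_n$.

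\begin{theorem}\label{thm:lower}
In each of the following statements there are constants $\eps_0,c,k'>0$, depending only on the constants of the assumption, such that the statement holds for every regular sequence that satisfies, for all large $n$,
$$
H_n\geq2,\qquad\eps_n\leq\eps_0,\qquad H_n/\eps_n^2\leq n^{1/4}.
$$
\begin{itemize}
\item[(i)] Under assumption (a), no algorithm finds an $\eps_n$-MFE of all instances of order $n$ in time $L^{O(1)}\exp\big(\Lambda_n/(\log\Lambda_n)^{k'}\big)$.
\item[(ii)] Under assumption (b), no algorithm finds a nearly cheapest $\eps_n$-MFE of all instances of order $n$ in time $L^{O(1)}\exp(c\Lambda_n)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\Delta$ and $\delta$ from the relevant assumption. We may suppose that $\delta\leq1$ is rational. Let $m$ and $\eps_0$ be given by Lemma~\ref{lem:reduction} for $\delta'=\delta/(32\Delta)$. Put
$$
b_n=\Big\lfloor\frac{\log n}{8\log m}\Big\rfloor,\qquad K_n=\lceil H_n\rceil\lfloor\eps_0/\eps_n\rfloor^2b_n^2,\qquad c_2=\Big(\frac{\eps_0}{8\log m}\Big)^2 .
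$$
For large $n$ we have $c_2\Lambda_n/8\leq K_n\leq2c_2\Lambda_n$. Hence $K_n\to\infty$ and $K_n\leq32K_{n-1}$. Moreover,
$$
2(C_1K_nm^{b_n})^2=O(n^{3/4}\log^4n)\leq n .
$$

Let a binary game with a large number $K$ of players be given. Take the least $n$ with $K_n\geq K$. Then $K_n\leq32K$ and $\Lambda_n=\Theta(K)$, with constants that do not depend on the sequence. Also $\log n$ and $1/\eps_n$ are $O(\sqrt K)$. Add isolated players with $\ell_v=0$ until there are $K_n$ players. Lemma~\ref{lem:reduction} then produces an instance of order $n$ in time $2^{O(\sqrt K)}$.

For (i), any $\eps_n$-MFE yields a profile with total regret at most $\delta'K_n\leq\delta K$. With $k'=k+1$, the supposed algorithm would find this profile in total time $2^{O(K/(\log K)^{k+1})}$. This contradicts (a).

For (ii), take a graph with $K$ vertices and maximum degree at most $\Delta$, and pad it with $K_n-K$ isolated vertices. Let $\iota$ be the independence number of the padded graph. Put $p_v=(1+\xi_v)/2$, and use the binary game $\ell_v(\xi)=\Delta^{-1}\sum_{v'\sim v}p_{v'}$. For this game
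$$
R(\xi)=\frac4\Delta\sum_{\{v,v'\}\text{ an edge}}p_vp_{v'},
$$
so every independent set gives a pure profile with zero regret. A nearly cheapest $\eps_n$-MFE therefore yields a vector $p$ with
$$
\iota-\frac{\delta'K_n}2-\frac{\Delta\delta'K_n}4\leq\sum_vp_v-\sum_{\{v,v'\}\text{ an edge}}p_vp_{v'}\leq\iota .
$$
For the second inequality, select each vertex $v$ independently with probability $p_v$, and delete one endpoint of each edge whose endpoints are both selected.

The error is at most $\Delta\delta'K_n\leq\delta K$. Subtracting $K_n-K$ gives an estimate within $\delta K$ for the original graph. The total time is $2^{O(cK)+O(\sqrt K)}$, which contradicts (b) when $c$ is small enough.
\end{proof}

At the other extreme, the horizon alone can carry the whole encoding.

\begin{corollary}\label{cor:np}
Let $\beta$ be part of the input. For some constant $\eps>0$, finding a nearly cheapest $\eps$-MFE is NP-hard, even with a constant number of actions and $1/(1-\beta)\leq|\sX|$. If the PCP-for-PPAD conjecture holds, then for some constant $\eps>0$, finding any $\eps$-MFE is PPAD-hard under the same restrictions.
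\end{corollary}

\begin{proof}
In Lemma~\ref{lem:reduction}, take $b=1$, $\eps=\eps_0$, $\theta=1$ and $\beta=1-1/K$. Then $H=K\leq|\sX|$, there are $m$ actions, and the construction takes polynomial time.

For suitable $\Delta$ and $\delta$, it is NP-hard to estimate the independence number within $\delta K$ in graphs of maximum degree $\Delta$ \cite{PY91,ALMSS98}. The argument for Theorem~\ref{thm:lower}(ii) then gives the first claim. The conjecture, in the form \cite[Conjecture 1.10]{Rub16}, says that the polymatrix problem described after assumption (b) is PPAD-complete. So finding $\xi$ with $R(\xi)\leq\delta K$ is PPAD-hard for some $\delta>0$, which gives the second claim.
\end{proof}

\section{Conclusion}

We have shown that an $\eps$-MFE of any finite linear mean-field game can be computed, and selected according to a bilinear objective, with exponent $O(H\log^2n/\eps^2)$. Under the assumptions and in the parameter range of Theorem~\ref{thm:lower}, this exponent is optimal up to a constant for selection, and up to polylogarithmic factors for plain search. The discount factor enters the exponent only through the expected number of partners who influence an agent.

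Algorithm 1 is an exhaustive search, designed to settle the worst case, and we make no claim about its practical speed. Our matching lower bounds use a number of actions that grows polynomially with $n$. We do not know the optimal exponent when the number of actions is fixed and $H$ is smaller than $\log n$.

\end{document}
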